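# PAC Battling Bandits with Bounded Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

In the PAC battling-bandit problem of Saha and Gopalan, a learner repeatedly offers $k$ out of $n$ items and sees the top $m$ positions of a Plackett-Luce ranking of them. It must return an $\epsilon$-optimal item with probability $1-\delta$. The known bounds are of order $\frac{n}{m\epsilon^2}\ln\frac1\delta$ up to a logarithm, so the subset size appears not to matter. We ask how much memory this takes. For learners that keep $B$ bits between rounds, with $\epsilon$ small and mild conditions on the other parameters, we show that the optimal sample complexity is
$$\Theta\left(\frac{n}{m\epsilon^2}\,\ln\frac1\delta\cdot\max\left\{1,\ \frac{k\ln(1/\epsilon)}{B}\right\}\right).$$
The unconstrained rate therefore needs $\Theta(k\ln\frac1\epsilon)$ bits, the cost of one win counter per offered item. With less memory, larger subsets slow learning linearly. The lower bound allows adaptively chosen subsets and loses no logarithmic factor. Its proof also gives the tight memory-sample trade-off for finding one biased coordinate in a stream of random vectors.

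## 1 Introduction

Dueling bandits model the search for a good item through noisy pairwise comparisons. Saha and Gopalan (2019) studied a subset-wise extension, PAC battling bandits, in which $k$ items are offered at once and the response follows a Plackett-Luce (PL) model. The response is either the winner of the subset (WI) or its top-$m$ ranking (TR). They proved that $\Omega(\frac{n}{m\epsilon^2}\ln\frac1\delta)$ rounds are necessary and $O(\frac{n}{m\epsilon^2}\ln\frac k\delta)$ are sufficient.

Their algorithms keep $k$ win counts under WI feedback, and about $k^2$ pairwise counts under TR feedback. Yet a winner is only $\log_2k$ bits of feedback, and the final answer is a single item. Could the counts be replaced by a short sketch, or at least be rounded to a few bits each? Is the subset size still harmless when memory is scarce? Does a top-$m$ ranking remain $m$ times as useful as a duel? We answer all three questions in the negative.

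1. For WI feedback, we prove that a learner with $B$ bits of memory needs $\Omega(\frac{nk}{B\epsilon^2}\ln\frac1\epsilon\ln\frac1\delta)$ rounds (Theorem 1). It may choose its subsets adaptively, use unlimited workspace within a round, and consult a clock and a random tape for free.

2. For TR feedback, we prove the same bound divided by $m$ (Theorem 6). When $m>k/2$, our proof needs $\epsilon$ to be polylogarithmically small. For such $\epsilon$ we also show that a learner free to choose its subset sizes gains at most a factor of order $B/\ln\frac1\epsilon$ from rankings, however long they are.

3. We give an algorithm that matches these bounds up to absolute constants (Theorems 4 and 7, Corollary 8).

4. The lower bounds come from one theorem about streams that carry a weak signal (Theorem 3). For the hide-and-seek problem of Shamir (2014), with $n$ coordinates and bias $\eta$, it gives the tight sample complexity $\Theta(\frac{n}{B\eta^2}\ln\frac1\eta\ln\frac1\delta)$ (Corollary 5).

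**Related Work:** Other work on subset-wise identification treats top-item sets and rankings (Chen et al., 2018; Ren et al., 2018), instance-dependent rates (Saha and Gopalan, 2020a), and other random utility models (Saha and Gopalan, 2020b). None of it limits memory. Assadi and Wang (2020) and Falahatgar et al. (2020) limit the number of stored *items*, with one or two items observed at a time. Huang et al. (2026) limit bits and batches together in classical bandits.

The closest lower bounds concern passive streams. Shamir (2014) proved an $\Omega(n/(B\eta^2))$ bound for hide-and-seek through communication constraints; see also Braverman et al. (2016) and Dagan and Shamir (2018). Braverman et al. (2020, 2021) showed that the coin problem needs logarithmic space, and the first of these papers also treats many copies of it. In the needle problem, an unknown symbol is planted at rate $p$ in a uniform stream, and the product of length and memory must be $\Omega(1/p^2)$ (Braverman et al., 2024, sharpening Lovett and Zhang, 2023). At $k=n$, our WI instance is a needle problem with $p=\Theta(\epsilon/n)$. The needle bound corresponds to that case of Theorem 1 without its two logarithms.

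We borrow two ideas from this literature. One is to divide the information held by a memory state among past samples (Braverman et al., 2020). The other is to reveal the planted positions and inspect the state just before each of them (Brown et al., 2022; Braverman et al., 2024). Our new step is to plant the same signal at logarithmically many rates, arranged so that different rates are charged to samples of different ages. The resulting bounds add up. To our knowledge, no memory-sample trade-off was known for battling bandits, and the factor $\ln\frac1\eta$ is new for the hide-and-seek trade-off.

## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$ and $L=\ln\frac1\delta$. Relative entropy is $\mathrm{KL}$, and information is measured in nats. The letters $c$, $C$ and $\epsilon_0$ denote positive absolute constants.

### 2.1 The Plackett-Luce Model

Each item $i\in[n]$ has a weight $\theta_i>0$, with ties allowed. A PL ranking of a set $S$ is drawn without replacement, each draw being proportional to weight. Equivalently, each item receives an independent exponential clock of rate $\theta_i$, and items are ranked by increasing clock value. Let $p_{ij}=\theta_i/(\theta_i+\theta_j)$.

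The model has independence of irrelevant alternatives (IIA): if $i$ and $j$ are both available and a draw falls in $\{i,j\}$, it equals $i$ with probability $p_{ij}$. Hence, given that at least one of them is in the top $m$, item $i$ comes first with probability $p_{ij}$.

### 2.2 Two Inequalities

For distributions $P,Q$ on a finite set and any function $\phi$, the Donsker-Varadhan inequality states
$$\mathrm{KL}(Q\|P)\ge \mathbf E_Q\phi-\ln \mathbf E_Pe^{\phi}.\tag{1}$$
For a uniform permutation $\pi$ of $[F]$ and nonnegative functions $\phi_i$, the permanent inequality of Carlen et al. (2006) states
$$\mathbf E\prod_{i=1}^F\phi_i(\pi(i))\le\prod_{i=1}^F\Big(\frac1F\sum_{u=1}^F\phi_i(u)^2\Big)^{1/2}.\tag{2}$$

## 3 Problem Setup

Let $n\ge3$, $2\le k\le n$ and $1\le m\le k$. We use the two decision models of Saha and Gopalan (2019). In **BB-PL**, our default, every played set has exactly $k$ items. In **BB-PL2**, it has at most $k$.

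### 3.1 Feedback Models

Under **TR** feedback, playing $S$ reveals the first $\min\{m,|S|\}$ positions of a fresh PL ranking of $S$. We say these items are *listed*. **WI** feedback is the case $m=1$.

### 3.2 Learners with Bounded Memory

A *$B$-bit learner* has a random seed $\omega$ and a state $M_t\in\{0,1\}^B$, with $M_0$ fixed. In round $t$ it plays a set $S_t$ determined by $(t,\omega,M_{t-1})$. It then computes $M_t$ from these variables and the feedback. Whether it stops, and what it outputs, are determined by $(t,\omega,M_t)$. All these maps are arbitrary.

### 3.3 Performance Objective

Let $i^*$ be an item of largest weight. Item $i$ is *$\epsilon$-optimal* if $p_{ii^*}>\frac12-\epsilon$. A learner is *$(\epsilon,\delta)$-PAC* if, on every instance, it stops almost surely and outputs an $\epsilon$-optimal item with probability at least $1-\delta$. Its *sample complexity* is the worst-case expectation of its number of rounds $\tau$. We assume $\delta\le\frac1{16}$ throughout.

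## 4 Analysis with Winner Information (WI) Feedback

### 4.1 Lower Bound for WI Feedback

**Theorem 1 (Memory-sample lower bound with WI).** *Let $\epsilon\le\epsilon_0$ and $B\ge\log_2n$. On the instance with all weights equal, every $B$-bit $(\epsilon,\delta)$-PAC learner with WI feedback satisfies*
$$\mathbf E\tau\ \ge\ c\,\frac{nk}{B\epsilon^2}\,\ln\frac1\epsilon\,\ln\frac1\delta .$$

We compare the all-equal instance with the $n$ instances in which one item is slightly heavier. The following definition isolates what the proof uses.

**Definition 2 (Weak-signal stream).** An $(\eta,\rho,N)$-stream has $T$ rounds of $N$ steps each. Step $s$ lies in round $r(s)=\lceil s/N\rceil$. Under a null law $P_0$, side variables $Z=(Z_0,\dots,Z_T)$ and finite-valued data $X_1,\dots,X_{NT}$ are mutually independent. The stream has three further components.

- **(S1) States.** $M_0$ is fixed, and $M_t$ is a function of $M_{t-1}$, $Z_{\le t}$ and the data of round $t$. For $t<T$ it takes at most $2^B$ values. The final state $M_T$ lies in $[n]\cup\{\bot\}$.

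- **(S2) Flags.** For each $a\in[n]$, the flag $\xi_{s,a}\in\{0,1\}$ is a function of $Z_{r(s)}$. The count $f_{t,a}=\sum_{s:r(s)=t}\xi_{s,a}$ has mean at most $\rho$.

- **(S3) Scores.** The score $h_{s,a}\in[-1,1]$ is a function of $X_s$, $M_{r(s)-1}$ and $Z_{\le r(s)}$. It has mean zero given $(Z,X_{<s})$, and for all $\lambda\in\mathbb R^n$,
$$\mathbf E_0\Big[\exp\Big(\sum_a\lambda_ah_{s,a}\Big)\,\Big|\,Z,X_{<s}\Big]\le e^{\|\lambda\|_2^2}.$$

The alternative $P_a$ has density $\prod_s(1+\eta\,\xi_{s,a}h_{s,a})$ with respect to $P_0$. In particular, $Z$ has the same law under every hypothesis.

**Theorem 3 (Lower bound for weak-signal streams).** *Let $\eta N\le\frac1{128}$. Suppose $P_0(M_T=\bot)\le\frac14$, and $P_a(M_T\notin\{a,\bot\})\le\delta$ for all $a\in[n]$. Then*
$$TB\ \ge\ \frac{n}{2160\,\rho\,\eta^2}\,\log_2\Big(\frac1{64\eta N}\Big)\ln\frac1\delta .$$

**Proof (sketch).** A tilt of size $\eta$ at every flagged step has the same law as a tilt of size $\eta/q$ at a random $q$-fraction of them. We reveal these steps, group nearby ones into clusters, and inspect the state just before each new cluster. The signal can reach the output only if the states retain information about samples roughly $1/q$ flagged steps old. The amount required turns out to be the same for every $q$. By the chain rule, information about samples of different ages adds up within the same $B$ bits. Summing over dyadic $q$ gives the logarithm. The complete proof is in Appendix A.1. ∎

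Theorem 1 follows by generating WI feedback exactly from a stream with $\eta=\Theta(\epsilon)$, $\rho=2/k$ and $N=1$. Appendix B.1 does this for general $m$.

**Remark 1.** A limit on communication per round cannot give Theorem 1. If the learner could append $B$ bits per round to a permanent record, then $B=\lceil\log_2k\rceil$ would preserve all its feedback. The factor $k$ arises because an item wins only about once in $k$ rounds, and the evidence about it must be held in the meantime.

### 4.2 Algorithm for WI Feedback

We start from the knockout tournament of Feige et al. (1994), in the PAC form of Falahatgar et al. (2017). Many matches can share one played set, since IIA lets each match read its own comparisons off the feedback. This is the rank-breaking principle used by Saha and Gopalan (2019). We call a group of simultaneous matches a *heat*. Heats become narrower at higher levels, where naming a surviving item costs more bits. We state the algorithm for general $m$.

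**Algorithm 1: Knockout-in-Heats**

*Input:* $n,k,m,\epsilon,\delta$, and a power of two $g$ with $1\le g\le k/2$.

*Initialize:* Let $H=\lceil\log_2n\rceil$. For each level $\ell\in[H]$, set $\epsilon_\ell=\epsilon/(2\ell^2)$, $\delta_\ell=\delta/2^\ell$, and
$$A_\ell=\Big\lceil\frac1{2\epsilon_\ell}\ln\frac2{\delta_\ell}\Big\rceil,\qquad T_\ell=\Big\lceil\frac{2k}{m\epsilon_\ell^2}\ln\frac2{\delta_\ell}\Big\rceil,\qquad g_\ell=\min\big\{2^{H-\ell},\,\max\{1,g2^{-\lfloor\ell/2\rfloor}\}\big\}.$$
Put the items on the first $n$ leaves of a binary bracket of height $H$; empty subtrees give walkovers. Split the level-$\ell$ matches into heats of $g_\ell$ consecutive matches.

*To run a heat at level $\ell$:*

1. If $\ell>1$, obtain its entrants by running the level-$(\ell-1)$ heats below it, one after another.
2. Pad the entrants to a set $S$ of size $k$, using the lowest-numbered other items.
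3. Give each match $(i,j)$ a counter, initially $0$, and play $S$ for $T_\ell$ rounds.
4. In each round in which $i$ or $j$ is listed, add $1$ if $i$ comes first and subtract $1$ otherwise. Freeze the counter once it reaches $\pm A_\ell$.
5. Advance $i$ if the final counter is nonnegative, and $j$ otherwise. Erase the counters.

*Output:* The winner of the heat at level $H$.

**Theorem 4 (Knockout-in-Heats: Correctness, Memory and Sample Complexity with WI).** *Let $\epsilon\le\frac14$ and $B\ge C(\ln^2n+\ln\frac L\epsilon)$. For a suitable $g$, Algorithm 1 is a $B$-bit $(\epsilon,\delta)$-PAC learner whose number of rounds is*
$$O\left(\frac{L}{\epsilon^2}\Big(n+\frac{nk\ln(L/\epsilon)}{B}+k\ln^6n\Big)\right).$$

**Proof (sketch).** Only the matches above the leaf of the best item matter. Each of them contains a near-best item, which wins a round with probability $\Omega(1/k)$ whatever the padding is. The memory used is $O(g\ln\frac L\epsilon+\ln^2n)$, and we take $g$ as large as this allows. See Appendix B.2. ∎

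Theorem 3 and Algorithm 1 also settle a standard passive problem.

**Corollary 5 (Hide-and-seek).** *Samples in $\{\pm1\}^n$ have independent coordinates. One unknown coordinate has mean $\eta\in(0,\frac1{128}]$, and the others have mean $0$. Let $\delta\ge e^{-1/\eta}$ and $C(\ln^2n+\ln\frac1\eta)\le B\le n/\ln^6n$. The number of samples that a one-pass $B$-bit algorithm needs to find the biased coordinate with probability $1-\delta$ is*
$$\Theta\Big(\frac{n}{B\eta^2}\ln\frac1\eta\,\ln\frac1\delta\Big).$$

## 5 Analysis with Top Ranking (TR) Feedback

### 5.1 Lower Bound for TR Feedback

A top-$m$ ranking can be viewed as $m$ successive winners, but this does not reduce the problem to Theorem 1. The learner sees the entire list at once, and the list can be far longer than its memory.

**Theorem 6 (Memory-sample lower bound with TR).** *Let $\epsilon\le\epsilon_0$ and $B\ge\log_2n$. On the instance with all weights equal, every $B$-bit $(\epsilon,\delta)$-PAC learner satisfies the following.*

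*(a) In BB-PL with $m\le k/2$,*
$$\mathbf E\tau\ge c\,\frac{nk}{mB\epsilon^2}\ln\frac1\epsilon\,\ln\frac1\delta.$$

*(b) In BB-PL or BB-PL2, for any $m$, if $\epsilon\le1/\ln^2(nL)$, then*
$$\mathbf E\tau\ge c\,\frac{n}{B\epsilon^2}\ln\frac1\epsilon\,\ln\frac1\delta.$$

*(c) In either model, for any $m$ and regardless of memory, $\mathbf E\tau\ge c\,\frac{n}{m\epsilon^2}\ln\frac1\delta$.*

For BB-PL, the rate in (c) is due to Saha and Gopalan (2019). We include a short proof that covers BB-PL2 as well.

**Proof (sketch).** For (a), flag each item with probability $2m/k$ and rank the flagged items first. An $O(\epsilon)$ tilt of one item's position among the flagged items reproduces the PL law of the top $m$ exactly, and (2) gives condition (S3). For (b), generate each exponential clock from side variables and, on average, two coins. See Appendix B.1. ∎

### 5.2 Algorithm for TR Feedback

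**Theorem 7 (Knockout-in-Heats: Correctness, Memory and Sample Complexity with TR).** *With TR feedback, Theorem 4 holds with the bound on the number of rounds divided by $m$.*

**Corollary 8 (Optimal trade-off).** *Suppose that*
$$\epsilon\le\epsilon_0,\qquad \delta\ge e^{-1/\epsilon},\qquad B\ge C\big(\ln^2n+\ln\tfrac1\epsilon\big),\qquad\min\{k,B\}\le n/\ln^6n.$$
*If $m\le k/2$, which includes WI feedback, the optimal sample complexity of $B$-bit learners in BB-PL is*
$$\Theta\left(\frac{n}{m\epsilon^2}\ln\frac1\delta\cdot\max\Big\{1,\frac{k\ln(1/\epsilon)}B\Big\}\right).$$
*If $\epsilon\le1/\ln^2(nL)$, this holds for every $m$, and the optimum in BB-PL2 is*
$$\Theta\left(\frac{n}{\epsilon^2}\ln\frac1\delta\cdot\max\Big\{\frac1m,\frac{\ln(1/\epsilon)}B\Big\}\right).$$

**Proof.** The hypotheses give $\ln\frac L\epsilon\le2\ln\frac1\epsilon$ and $k\ln^6n\le\max\{n,nk/B\}$. Theorem 7 therefore matches Theorem 6, where we use part (b) when $m>k/2$. In BB-PL2, run Algorithm 1 with subsets of size $\max\{m,2\}$. ∎

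**Remark 2.** In this range, the rate $\frac{n}{m\epsilon^2}\ln\frac1\delta$ is attainable in BB-PL exactly when $B=\Omega(k\ln\frac1\epsilon)$. The $k^2$ counters of full rank-breaking can thus be reduced to $O(k)$. No encoding saves more than a further constant factor without increasing the order of the sample complexity.

## 6 Conclusion and Future Directions

We have determined how memory trades against samples in PAC battling bandits. The subset size is harmless up to order $B/\ln\frac1\epsilon$, and beyond that the sample complexity grows in proportion to it. The same quantity caps the benefit of ranking feedback.

**Future Directions.** Our memory lower bound does not cover $m>k/2$ with $\epsilon>1/\ln^2(nL)$. The obstacle is the unbounded log-likelihood ratio at the bottom of a PL ranking. For very small $\delta$, the upper bound has $\ln(L/\epsilon)$ where the lower bound has $\ln(1/\epsilon)$. It would also be interesting to find the trade-off below $\ln^2n$ bits, and an instance-dependent version of it.

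## A Appendix for Section 4

Theorems 1 and 4 are the case $m=1$ of Theorems 6(a) and 7, which are proved in Appendix B.

### A.1 Proof of Theorem 3

**Lemma 9 (Testing).** *Let $Q_0,Q_1,\dots,Q_n$ be laws of a variable $Y\in[n]\cup\{\bot\}$. Suppose $Q_0(Y=\bot)\le\frac14$, and $Q_a(Y\notin\{a,\bot\})\le\delta$ for all $a\in[n]$. Then $\sum_a\mathrm{KL}(Q_0\|Q_a)\ge nL/4$.*

**Proof.** Let $x_a=Q_0(Y\notin\{a,\bot\})$. Data processing for this event gives $\mathrm{KL}(Q_0\|Q_a)\ge x_aL-\ln2$. Now use $\sum_ax_a\ge\frac34(n-1)\ge\frac n2$ and $\ln2\le L/4$. ∎

In the next two lemmas we fix $Z$ and write $\mathbf E$ for $\mathbf E_0[\,\cdot\mid Z]$. For $s\le Nt$, define
$$J_a(s,t)=\mathbf E\Big[\big(\mathbf E[h_{s,a}\mid X_{<s},M_t]\big)^2\Big].$$
This measures what the state after round $t$ retains about the score of $a$ at step $s$. It depends on $Z$ only through $Z_{\le t}$.

**Lemma 10 (Memory budget).** *If $M_t$ takes at most $V$ values, then $\sum_a\sum_{s\le Nt}J_a(s,t)\le4\ln V$.*

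**Proof.** Fix values of $X_{<s}$ and $M_t$. Each $h_{s,a}$ is now a function of $X_s$ alone; let $\mu_a$ be its conditional mean. Let $Q$ be the conditional law of $X_s$, and $P$ its unconditional law. By (1) with $\phi=\frac12\sum_a\mu_ah_{s,a}$, and by (S3),
$$\mathrm{KL}(Q\|P)\ge\tfrac12\|\mu\|_2^2-\tfrac14\|\mu\|_2^2=\tfrac14\|\mu\|_2^2.$$
Since $X_s$ is independent of $X_{<s}$, averaging gives $\sum_aJ_a(s,t)\le4I(X_s;M_t\mid X_{<s})$. By the chain rule, these informations sum to $I(X_{\le Nt};M_t)\le\ln V$. ∎

Let $\kappa_a(Z)$ be the relative entropy of the law of $M_T$ given $Z$ under $P_0$, with respect to its law given $Z$ under $P_a$.

**Lemma 11 (One time scale).** *Fix $a$, and let $s_1<s_2<\cdots$ be the steps with $\xi_{s,a}=1$. For every integer $D$ with $N\le D\le\frac1{64\eta}$,*
$$\kappa_a(Z)\le18\eta^2\sum_{i,i':\,i'-i>D}e^{-\frac{i'-i-1}{32D}}\,J_a\big(s_i,\,r(s_{i'})-1\big)\;+\;576D\eta^2\sum_iJ_a(s_i,T).$$

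**Proof.** Put $q=\frac1{32D}$ and $\gamma=\eta/q\le\frac12$, and abbreviate $h_i=h_{s_i,a}$.

*Step 1: Planting at rate $q$.* Mark each index $i$ independently with probability $q$. For a set $W$ of marks, let $P^W$ have density $\prod_{i\in W}(1+\gamma h_i)$ with respect to $P_0(\cdot\mid Z)$. The average of this density over $W$ is $\prod_i(1+\eta h_i)$, so $P_a(\cdot\mid Z)$ is the mixture of the laws $P^W$. By convexity, $\kappa_a(Z)$ is at most the average over $W$ of
$$\kappa^W=\mathrm{KL}\big(P_0(M_T\in\cdot\mid Z)\,\big\|\,P^W(M_T\in\cdot)\big).$$

*Step 2: Clusters.* Fix $W\neq\emptyset$; if $W$ is empty, then $\kappa^W=0$. Split $W$ into clusters, starting a new one whenever two consecutive marked indices differ by more than $D$. Since $D\ge N$, two such indices lie in different rounds.

If the cluster after the $w$-th begins at index $i'$, define the *closing time* of the $w$-th cluster as $t_w=r(s_{i'})-1$. The last cluster closes at time $T$. Let $t_0$ be the round before the first marked step. Then the marked steps in rounds $t_{w-1}+1,\dots,t_w$ are exactly those of cluster $w$.

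By (S1) and (S3), $(M_t)$ is a Markov chain under both $P_0(\cdot\mid Z)$ and $P^W$, and the two laws agree up to time $t_0$. For cluster $w$, put
$$\Lambda_w=\prod_{i\in\text{cluster }w}(1+\gamma h_i),\qquad\bar\Lambda_w=\mathbf E[\Lambda_w\mid M_{t_{w-1}},M_{t_w}].$$
Then $\bar\Lambda_w$ is the ratio of the transition probability from $M_{t_{w-1}}$ to $M_{t_w}$ under $P^W$ to that under the null, and $\mathbf E\bar\Lambda_w=1$. Data processing, the chain rule and the inequality $-\ln x\le\frac1x-1$ give
$$\kappa^W\le\sum_w\mathbf E[-\ln\bar\Lambda_w]\le\sum_w\mathbf E\frac{(\bar\Lambda_w-1)^2}{\bar\Lambda_w}.\tag{3}$$

*Step 3: One cluster.* Suppose cluster $w$ has $j$ marks, so that $\bar\Lambda_w\ge2^{-j}$. Let $\Lambda_{<i}\le(3/2)^j$ be the product of the factors of $\Lambda_w$ that precede index $i$. Telescoping gives $\Lambda_w-1=\gamma\sum_i\Lambda_{<i}h_i$, with the sum over the cluster.

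Both $\Lambda_{<i}$ and $M_{t_{w-1}}$ are functions of $X_{<s_i}$. By the tower property,
$$\bar\Lambda_w-1=\gamma\sum_i\mathbf E\Big[\Lambda_{<i}\,\mathbf E[h_i\mid X_{<s_i},M_{t_w}]\ \Big|\ M_{t_{w-1}},M_{t_w}\Big].$$
The Cauchy-Schwarz and Jensen inequalities now give
$$\mathbf E\frac{(\bar\Lambda_w-1)^2}{\bar\Lambda_w}\le2^j\,j\,(9/4)^j\,\gamma^2\sum_iJ_a(s_i,t_w)\le9^j\gamma^2\sum_iJ_a(s_i,t_w).\tag{4}$$

*Step 4: Averaging over the marks.* The quantities $J_a(s,t)$ do not depend on $W$, so we only need to average their coefficients in (4).

Condition on $i$ being marked, which has probability $q$. Its cluster has size $1+u+v$, where $u$ counts its marks after $i$ and $v$ those before $i$. The marks on the two sides of $i$ are independent. Each successive gap is at most $D$ with conditional probability at most $qD=\frac1{32}$. Hence the means of $9^u$ and $9^v$ are each at most $\sum_{x\ge0}(9/32)^x=\frac{32}{23}$.

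The last cluster therefore contributes $J_a(s_i,T)$ with average coefficient at most
$$\gamma^2q\cdot9\cdot(32/23)^2\le18\gamma^2q=576D\eta^2.$$

Next consider the event that $u=x$ and the following cluster begins at $i'$. This requires $i'-i>D$. It also requires the first $x$ gaps after $i$ to be at most $D$, which has probability at most $32^{-x}$. These gaps end at some index $y\le i+xD$. Given them, the next mark falls at $i'$ with probability at most
$$q(1-q)^{i'-y-1}\le q(1-q)^{i'-i-1}(32/31)^x,$$
where we used $(1-q)^D\ge\frac{31}{32}$. So the pair $(i,i')$ contributes $J_a(s_i,r(s_{i'})-1)$ with average coefficient at most
$$\gamma^2q\cdot9\cdot\frac{32}{23}\cdot q(1-q)^{i'-i-1}\sum_{x\ge0}\Big(\frac9{31}\Big)^x\le18\eta^2e^{-q(i'-i-1)}.$$
Together with (3) and (4), this proves the lemma. ∎

**Proof of Theorem 3.** Sum Lemma 11 over $D=N,2N,4N,\dots$, up to $\frac1{64\eta}$. The number of scales is
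$$K=1+\Big\lfloor\log_2\frac1{64\eta N}\Big\rfloor\ge2.$$
A fixed pair $(i,i')$ appears only at scales $D\le i'-i-1$, so its exponential weights sum to at most $\sum_{x\ge0}e^{-2^x/32}<5$. The scales themselves sum to at most $\frac1{32\eta}$. Finally, exactly $f_{t+1,a}$ indices $i'$ have $r(s_{i'})-1=t$. Therefore
$$K\kappa_a(Z)\le90\eta^2\sum_{t=1}^{T-1}f_{t+1,a}\sum_{s\le Nt}J_a(s,t)\;+\;18\eta\sum_{s\le NT}J_a(s,T).$$

Now average over $Z$. The count $f_{t+1,a}$ depends only on $Z_{t+1}$, so it is independent of $J_a(s,t)$, and its mean is at most $\rho$. Summing over $a$ and applying Lemma 10, with $4\ln2<3$, gives
$$K\sum_a\mathbf E_0\,\kappa_a(Z)\le270\,\rho\eta^2TB+72\eta\ln(n+1).$$

By data processing and Lemma 9, the left side is at least $KnL/4$. The last term is at most $\frac{72}{128}n$, which is less than $KnL/8$ because $K\ge2$ and $L\ge\ln16$. Hence $TB\ge KnL/(2160\rho\eta^2)$. ∎

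### A.2 Proof of Corollary 5

For the lower bound, apply Theorem 3 with $N=\rho=1$. Let $Z_0$ be the seed, set every flag to $1$, and let $h_{s,a}$ be coordinate $a$ of sample $s$. Condition (S3) follows from $\cosh x\le e^{x^2/2}$. Also $\log_2\frac1{64\eta}\ge\frac17\log_2\frac1\eta$ for $\eta\le\frac1{128}$.

For the upper bound, run Algorithm 1 with $k=m=n$ and $\epsilon=\eta/2$. On a sample $x$, the counter of match $(i,j)$ moves by $(x_i-x_j)/2$. In a match involving the biased coordinate, the counter moves with probability $\frac12$, and a move favors that coordinate with probability $\frac12+\frac\eta2$. By Lemma 12 below, it wins all its matches with probability at least $1-\delta$. The memory and the number of rounds are bounded as in Appendix B.2. ∎

## B Appendix for Section 5

### B.1 Proof of Theorem 6

Let $\beta=4\epsilon/(1-2\epsilon)$, so that $4\epsilon\le\beta\le5\epsilon$ for $\epsilon_0\le\frac1{10}$. Instance $0$ has all weights equal to $1$. Instance $a$ differs from it only in that $\theta_a=1+\beta$. There $p_{ia}=\frac12-\epsilon$ for every $i\ne a$, so $a$ is the only $\epsilon$-optimal item.

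Let $T=\lfloor8\,\mathbf E\tau\rfloor$, with the expectation taken on instance $0$. Markov's inequality gives $\Pr(\tau>T)\le\frac18$ on that instance. We have $T\ge1$, since a learner that guesses without data with probability at least $\frac78$ is not PAC.

Modify the learner to run for exactly $T$ rounds. Once it stops, it keeps its answer as its state and plays a fixed set. At time $T$, its state becomes its answer, or $\bot$ if it has not stopped. The modified learner has at most $2^B+n\le2^{B+1}$ states. It outputs $\bot$ with probability at most $\frac18$ on instance $0$. On instance $a$, its output lies outside $\{a,\bot\}$ with probability at most $\delta$. In both constructions below, $Z_0$ is its seed.

**Part (a).** Take $N=1$ and $\rho=2m/k\le1$. Let $Z_t$ consist of independent Bernoulli$(\rho)$ flags $\xi_{t,a}$, $a\in[n]$, and let $X_t$ be a uniform permutation of $[n]$. Rank $S_t$ by placing its flagged items before its unflagged ones and ordering each group by $X_t$. The learner receives the first $m$ positions. The set $S_t$ is chosen independently of $(Z_t,X_t)$, so under $P_0$ this ranking is uniform, as on instance $0$.

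On instance $a$, if $a\in S_t$, then $a$ takes position $u\le m$ with probability $(1+b_u)/k$, where
$$1+b_u=(1+\beta)\prod_{j=0}^{u-1}\Big(1+\frac\beta{k-j}\Big)^{-1}.$$
Since $u\le k/2$, we have $\sum_{j<u}\frac1{k-j}\le1$. The product thus lies in $[1-\beta,1]$, and $|b_u|\le\beta$. Define
$$\psi(u)=\begin{cases}b_u/\beta,&1\le u\le m,\\-b_{u-m}/\beta,&m<u\le2m,\\0,&u>2m.\end{cases}$$

Let $F$ be the number of flagged items in $S_t$. If $F\ge2m$ and $a$ is one of them, let $h_{t,a}$ be the value of $\psi$ at the position of $a$. Otherwise let $h_{t,a}=0$.

We check (S3), which is trivial when $F<2m$. Given $Z$ and $X_{<t}$, the positions of the flagged items form a uniform permutation of $[F]$. When $F\ge2m$, the function $\psi$ has mean zero on $[F]$ and is bounded by $1$. By (2) and Hoeffding's lemma,
$$\mathbf E_0\Big[e^{\sum_a\lambda_ah_{t,a}}\,\Big|\,Z,X_{<t}\Big]\le\prod_{a\in S_t\text{ flagged}}\Big(\frac1F\sum_{u=1}^Fe^{2\lambda_a\psi(u)}\Big)^{1/2}\le e^{\|\lambda\|_2^2}.$$

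Given the previous rounds, $F$ is binomial with integer mean $2m$. An integer mean of a binomial law is its median (Kaas and Buhrman, 1980), so $\alpha:=\Pr(F\ge2m)\ge\frac12$. Set $\eta=\beta/\alpha\le10\epsilon$.

It remains to check that $P_a$ reproduces instance $a$. Condition on the seed and the previous rounds. If $a\notin S_t$, there is no tilt. If $a\in S_t$, symmetry gives $\mathbf E[\xi_{t,a}\mathbf 1(F\ge2m)/F]=\alpha/k$. Hence $a$ takes position $u\le m$ with probability
$$\frac1k+\eta\,\psi(u)\,\frac\alpha k=\frac{1+b_u}k.$$
Both the simulated list and the PL list are invariant in law under permutations of $S_t\setminus\{a\}$. These probabilities therefore determine both laws, and the laws coincide.

Theorem 3, applied with $B+1\le2B$ bits, now gives $TB\ge c\,\frac{nkL}{m\epsilon^2}\ln\frac1\epsilon$ for small enough $\epsilon_0$. Since $\mathbf E\tau\ge T/8$, part (a) follows.

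**Part (b).** We may assume $T\le nL/\epsilon^3$, as otherwise the claim is immediate. For each item, let $Z_t$ contain a Poisson process of rate $1$ and an exponential *deadline* of rate $\frac12$, all independent. Each point before the deadline is accepted or rejected by a coin. The item's clock is its first accepted point, or its deadline if there is none.

With fair coins, the clock is exponential with rate $\frac12+\frac12=1$. With acceptance probability $\frac12+\beta$, its rate is $1+\beta$. Ranking by clocks therefore reproduces instance $0$ or instance $a$, for any played set and any $m$.

Let $G_{t,a}$ be the number of points of item $a$ before its deadline. Then $\Pr(G_{t,a}\ge j)=(2/3)^j$, so its mean is $2$. Take $N=\lceil3\ln(8nT)\rceil$. If $s$ is the $j$-th step of round $t$, let $X_s\in\{\pm1\}^n$ hold the $j$-th coin of every item, with $+1$ meaning acceptance. Set
$$\xi_{s,a}=\mathbf 1(G_{t,a}\ge j),\qquad h_{s,a}=X_s(a),\qquad\eta=2\beta,\qquad\rho=2.$$
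Conditions (S2) and (S3) hold.

If some $G_{t,a}$ exceeds $N$, continue arbitrarily and replace the final output by $\bot$. This event depends only on $Z$ and has probability at most $nT(2/3)^N\le\frac18$. Outside it, the run agrees with the exact simulation. Hence both probability hypotheses of Theorem 3 hold.

Finally, $N=O(\ln(nL)+\ln\frac1\epsilon)=O(\epsilon^{-1/2})$ by the assumption on $\epsilon$. For small enough $\epsilon_0$, this gives $64\eta N\le\epsilon^{1/4}\le\frac12$, and Theorem 3 proves (b).

**Part (c).** Consider one draw from $u$ remaining items. If $a$ is among them, the relative entropy of this draw on instance $0$ with respect to instance $a$ is
$$\ln\Big(1+\frac\beta u\Big)-\frac{\ln(1+\beta)}u\le\frac{\beta^2}{2u}.$$
Otherwise it is zero. Summed over $a$, each draw contributes at most $\beta^2/2$, and there are at most $mT$ draws. The chain rule and Lemma 9 give $nL/4\le mT\beta^2/2$. ∎

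### B.2 Proof of Theorem 7

**Lemma 12 (One match).** *Consider a level-$\ell$ match whose counter has i.i.d. increments before freezing. Suppose an increment is nonzero with probability $\nu\ge\frac m{4k}$, and a nonzero increment favors item $b$ with probability at least $\frac12+\epsilon_\ell$. Then $b$ loses with probability at most $\delta_\ell$.*

**Proof.** Let $Y$ be an increment, signed in favor of $b$, and put $\lambda=2\epsilon_\ell$. Since $1-\cosh\lambda+\lambda\sinh\lambda\ge\lambda^2/2$,
$$\mathbf Ee^{-\lambda Y}\le1-\nu(1-\cosh\lambda+\lambda\sinh\lambda)\le e^{-2\nu\epsilon_\ell^2}.$$
Let $U_t$ be the walk without freezing, so that $e^{-\lambda U_t}$ is a nonnegative supermartingale. Item $b$ can lose only if the walk reaches $-A_\ell$ or $U_{T_\ell}\le0$. By the maximal inequality and Markov's inequality, these events have probabilities at most $e^{-2\epsilon_\ell A_\ell}$ and $e^{-2\nu\epsilon_\ell^2T_\ell}$. Each is at most $\delta_\ell/2$. ∎

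**Correctness.** Let $b_0=i^*$, and let $b_\ell$ be the winner of the level-$\ell$ match above the leaf of $i^*$. Write
$$\Delta(i,j)=p_{ij}-\tfrac12=\tfrac12\tanh\big(\tfrac12\ln(\theta_i/\theta_j)\big).$$
The function $\tanh$ is increasing, and subadditive on $[0,\infty)$. So for $x,y\ge0$, the bounds $\Delta(i,j)\le x$ and $\Delta(j,l)\le y$ imply $\Delta(i,l)\le x+y$.

Suppose inductively that $\Delta(i^*,b_{\ell-1})\le\sum_{u<\ell}\epsilon_u$. This sum is less than $\epsilon\le\frac14$, so $\theta_{b_{\ell-1}}\ge\theta_{i^*}/3$. In any $k$-set containing it, $b_{\ell-1}$ is therefore listed with probability at least
$$1-\Big(1-\frac1{3k}\Big)^m\ge\frac m{4k}.$$

Condition on the history before its next heat is played, and let $j$ be its opponent. If there is no opponent, or if $\Delta(b_{\ell-1},j)\le\epsilon_\ell$, every outcome preserves the induction. Otherwise, IIA and Lemma 12 show that $b_\ell=b_{\ell-1}$ with probability at least $1-\delta_\ell$. Since $\sum_\ell\epsilon_\ell<\epsilon$ and $\sum_\ell\delta_\ell<\delta$, the algorithm is $(\epsilon,\delta)$-PAC.

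**Memory.** A level-$\ell$ heat spans $2^\ell g_\ell$ leaves. These spans are nondecreasing powers of two, so the heats are nested and the recursion is well defined. Each heat has at most $2g_\ell\le k$ entrants, and at most one heat per level is open at any time.

An entrant at level $\ell$ is specified by its $(\ell-1)$-bit offset within its subtree. All stored entrants thus take at most
$$\sum_{\ell\le H}2\ell g_\ell\le\sum_{\ell\le H}2\ell\big(1+g2^{-\lfloor\ell/2\rfloor}\big)=O(H^2+g)$$
bits. Only the heat being played has counters, and they take $O(g_\ell\ln(2A_\ell+1))=O(g\ln\frac L\epsilon+H)$ bits. The position in the schedule is determined by the round number.

The total is $O(g\ln\frac L\epsilon+\ln^2n)$ bits. For $C$ large enough, we can therefore fit in $B$ bits with
$$g=\Theta\Big(\min\Big\{k,\ \frac B{\ln(L/\epsilon)}\Big\}\Big).$$

**Sample complexity.** Level $\ell$ has $2^{H-\ell}/g_\ell\le1+2n2^{-\ell/2}/g$ heats. Each lasts $T_\ell=O(k\ell^5L/(m\epsilon^2))$ rounds. The total number of rounds is
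$$O\left(\frac{kL}{m\epsilon^2}\Big(\frac ng+H^6\Big)\right)=O\left(\frac L{m\epsilon^2}\Big(n+\frac{nk\ln(L/\epsilon)}B+k\ln^6n\Big)\right).\qquad∎$$
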